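# Very Sparse Angular Hashing: Optimal Exponents for Data with Bounded Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sign random projection turns a vector in $\mathbb R^D$ into one bit, so that two vectors at angle $\theta$ receive different bits with probability $\theta/\pi$. Li, Hastie and Church showed that, for data with bounded moments, this stays asymptotically true when the projection reads about $\sqrt D$ coordinates. We determine how far their result can be improved by any hash function, including nonlinear ones that choose coordinates adaptively. We assume that the norms of the data are known, and we measure cost by the expected number of coordinates read per bit.

For data with bounded entries, the best worst-case *additive* error at cost $\sqrt D$ is $D^{-1/4}$ up to logarithmic factors, which is the rate of their normal approximation. The *relative* error can be improved greatly. Their projections distort angles by a factor $\Omega(D^{1/4})$. At cost $\sqrt D\log^cD$, for a large constant $c$, the optimal distortion is $(1+o(1))\log_2\log D$ without adaptivity and $(1+o(1))\sqrt{\log_2\log D}$ with it.

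For data with a bounded $p$th moment, $2<p\le\infty$, and a fixed distortion strictly between $\sqrt L$ and $\sqrt{L+1}$, $L=1,2,\dots$, the optimal adaptive cost is
$$D^{\frac12+\max\left\{\frac1p,\ \frac1{2^{L+1}-2}\right\}}$$
up to logarithmic factors.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Sign random projections, Sampling, Distortion, Lower bounds

## 1. INTRODUCTION

Sign random projections [4, 7] are a standard tool for similarity search and duplicate detection. One draws $g\in\mathbb R^D$ with i.i.d. $N(0,1)$ entries and stores $h(u)=\mathrm{sign}(g^Tu)$. For any random one-bit function $h$, write
$$\Delta(u_1,u_2)=\pi\Pr\big(h(u_1)\ne h(u_2)\big).$$
For the normal projection, and nonzero vectors at angle $\theta$,
$$\Delta(u_1,u_2)=\theta.\tag{1}$$
The Hamming distance between strings of independent bits therefore estimates the angle. Longer strings reduce the variance of this estimate, but they cannot remove a discrepancy between $\Delta$ and $\theta$. Each bit in (1) reads all $D$ coordinates.

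### 1.1 Very Sparse Sign Projections

Extending the work of Achlioptas [1], Li, Hastie and Church [10] replaced $g$ by a vector $r$ with i.i.d. entries
$$\Pr(r_j=\sqrt s)=\Pr(r_j=-\sqrt s)=\frac1{2s},\qquad \Pr(r_j=0)=1-\frac1s,\tag{2}$$
and recommended $s=\sqrt D$. Under moment assumptions on the data, they proved that the projected values then approach normality at the rate $O(D^{-1/4})$, and that (1) holds in the limit [10, Lemmas 4–6]. They also made use of known norms, or *margins*, and pointed to nearly parallel pairs as an important case.

Two questions follow. Could another hash of the same cost converge faster? And how many coordinates must be read to get (1) with bounded *relative* error, which is what nearly parallel pairs require?

### 1.2 Very Sparse Angular Hashing

Let $|x|_p=(D^{-1}\sum_j|x_j|^p)^{1/p}$ and $|x|_\infty=\max_j|x_j|$. The usual norms are written $\|x\|_p$, with $\|x\|=\|x\|_2$. Since the margins are known, we normalize the data. For fixed $2<p\le\infty$ and $B\ge\sqrt2$, let
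$$\mathcal U_p=\{u\in\mathbb R^D:\ |u|_2=1,\ |u|_p\le B\}.$$
The fourth-moment assumption of [10] corresponds to $p=4$. Every $\mathcal U_p$ contains $\mathcal U_\infty$.

A *hash* draws a random seed, reads coordinates of its input one at a time, and outputs $\pm1$. It may perform any measurable computation, and may use the values it has seen to decide what to read next. It is *non-adaptive* if the seed alone determines the set of coordinates read. Its *cost* is the expected number of coordinates read, in the worst case over $u\in\mathcal U_p$.

We study guarantees of the form
$$\lambda\theta-\epsilon\ \le\ \Delta(u_1,u_2)\ \le\ C\lambda\theta+\epsilon\qquad\text{for all }u_1,u_2\in\mathcal U_p.\tag{3}$$
The hash has *additive error* at most $\epsilon$ if (3) holds with $\lambda=C=1$. It has *distortion* at most $C$ if (3) holds with $\epsilon=0$ and some $\lambda\in[\frac12,1]$. A lower limit on $\lambda$ is needed because mixing a hash with a constant function scales down both $\Delta$ and the cost.

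Throughout, $\Lambda=\log D$ is the natural logarithm and $D$ is large.

## 2. LINEAR SIGN PROJECTIONS

### 2.1 Moments

Put $Y(x)=r^Tx/\sqrt D$ with $r$ as in (2). We call $Y$ a projection of *size* $\ell=D/s\in[1,D]$, which is its expected number of nonzeros. By [10, Lemma 3], $\mathrm E\,Y(x)Y(y)=x^Ty/D$ and
$$\mathrm E\,Y(x)^2Y(y)^2=|x|_2^2|y|_2^2+2\Big(\frac{x^Ty}D\Big)^2+\frac{s-3}{D^2}\sum_jx_j^2y_j^2 .$$
In particular,
$$\mathrm E\,Y(x)^2Y(y)^2\le3|x|_2^2|y|_2^2+\mathbf 1\{\ell<D\}\,\frac{|x|_\infty^2|y|_2^2}{\ell}.\tag{4}$$

### 2.2 Additive Error

On $\mathcal U_\infty$, additive error $O(m^{-1/2})$ is easy to attain at cost $m\le D$. Keep each coordinate with probability $m/D$, and apply a normal sign projection to those kept.

To check this, let $\tilde x$ be the kept part of $x$ divided by $\sqrt m$. Then $\|\tilde x\|^2$ has mean $|x|_2^2$ and variance at most $|x|_\infty^2|x|_2^2/m$, so $\mathrm E\big|\|\tilde x\|-|x|_2\big|\le|x|_\infty/\sqrt m$. Let $\xi$ be the sum of these absolute errors for $x=u_1,u_2,u_1\pm u_2$. The sum and difference of unit vectors at angle $\vartheta$ have lengths $2\cos(\vartheta/2)$ and $2\sin(\vartheta/2)$. Hence, when $\xi<1$, the angle between $\tilde u_1$ and $\tilde u_2$ is $\theta+O(\xi)$. When $\xi\ge1$, the conditional error is at most $\pi\le\pi\xi$. By (1), $|\Delta-\theta|=O(\mathrm E\,\xi)=O(B/\sqrt m)$.

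### 2.3 Relative Error

Let $u_1=(1,\dots,1)$, and let $u_2$ be $u_1$ with its first sign flipped, so that $\theta\sim2/\sqrt D$. Under (2), their bits differ only if $r_1\ne0$ and $|\sum_{j\ge2}r_j|\le\sqrt s$. These events are independent, with probabilities $1/s$ and $O(\sqrt{s/D})$. Thus $\Delta=O(\theta/\sqrt s)$.

For the pair $u_1,-u_1$, however, $\Delta\sim\theta$ whenever $s=o(D)$. So $\Delta/\theta$ varies by a factor $\Omega(\sqrt s)$, which is $\Omega(D^{1/4})$ at $s=\sqrt D$. This does not contradict the limit theorem of [10]. The difficulty is that two well-spread vectors can have a sparse difference.

### 2.4 Related Results

Ailon and Chazelle [2] and Matoušek [11] analyzed sparse projections of well-spread vectors, and Fandina, Høgsgaard and Larsen [6] gave a tight analysis of the sparse normal ensemble in [2]. To preserve a distance, these results need the difference vector to be well spread, which [2] arranges by a dense preprocessing step. Nelson and Nguyễn [13] proved sparsity lower bounds for linear embeddings.

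For binary codes, Zhang and Saab [20] combine sparse projections of well-spread data with a noise-shaping quantizer, and decode by a rule other than the Hamming distance. Smola [19] studies the bias that sparse supports cause in one-bit estimators.

Chierichetti, Kumar, Panconesi and Terolli [5] studied the distortion of hash families, and O'Donnell, Wu and Zhou [15] used noise stability to prove lower bounds for hashing. Neither work charges for reading coordinates. Without such a charge, (1) is already exact. We know of no earlier trade-off between cost and the accuracy of (1) that covers all hashes.

## 3. OUR CONTRIBUTIONS

- We prove a lower bound for all hashes, adaptive or not. It shows that the additive error $m^{-1/2}$ on $\mathcal U_\infty$ is optimal up to logarithmic factors, unless $m$ is within logarithmic factors of $D$.
- We construct nonlinear hashes from the projections (2). On $\mathcal U_\infty$, at cost $\sqrt D\,\Lambda^{O(1)}$, they reduce the distortion from $\Omega(D^{1/4})$ to $(1+o(1))\sqrt{\log_2\log D}$. This is optimal, including the leading constant.
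- We find the exponent of the optimal adaptive cost on $\mathcal U_p$ for every $p>2$ and every fixed distortion $C>1$ with $C^2$ not an integer. It is a step function of $C$.
- We show that on $\mathcal U_\infty$ the non-adaptive exponents are the same, but the steps occur at $C=2,3,4,\dots$ instead of $\sqrt2,\sqrt3,\sqrt4,\dots$.

## 4. MAIN RESULTS

We state the two bounds and then combine them. Their proofs are in Appendix A. For an integer $L\ge1$, define
$$\chi(L,p)=\frac12+\max\Big\{\frac1p,\ \frac1{2^{L+1}-2}\Big\}.$$
Note that $\chi(L,\infty)=1/(2-2^{1-L})$.

### 4.1 A Lower Bound for All Hashes

**LEMMA 1.** *Let $1\le L\le\Lambda$ be an integer. Let $m\ge1$, $0<\lambda\le1$ and $\epsilon\ge0$ satisfy*
$$\big(\Lambda^{40}m/\lambda\big)^{2-2^{1-L}}\le\Lambda^{-40}\min\{D,(\lambda/\epsilon)^2\}.\tag{5}$$
*If a hash of cost at most $m$ satisfies (3) on $\mathcal U_\infty$, then*
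$$C\ge\big(1-O(1/\Lambda)\big)\sqrt{L+1}.$$
*If it is non-adaptive, then $C\ge(1-O(1/\Lambda))(L+1)$. The implied constants are absolute.*

The proof looks at the gradient of the hash after smoothing at a scale near $\theta$. Two bounded vectors at angle $\theta$ may differ in only a fraction of about $\theta^2$ of their coordinates. To notice such pairs, the gradient needs a full unit of length outside its $\theta^{-2}$ largest entries. On the other hand, runs that read many more than $m/\theta$ coordinates are too rare to matter at this scale.

Each scale therefore forces a unit of gradient onto the entries ranked roughly between $\theta^{-2}$ and $m/\theta$. Condition (5) provides $L+1$ scales whose ranges are disjoint. A small perturbation of all coordinates sees all of these units at once, and so its angle is overestimated.

### 4.2 A Matching Construction

**LEMMA 2.** *Fix $p$ and $B$. There is a constant $c=c(p,B)$ such that, for every integer $1\le L\le\Lambda$, some hash on $\mathcal U_p$ has cost at most $\Lambda^cD^{\chi(L,p)}$ and satisfies*
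$$(1-o(1))\,\theta\le\Delta(u_1,u_2)\le(1+o(1))\sqrt L\,\theta.\tag{6}$$
*For $p=\infty$, a non-adaptive hash attains the same bounds with $L$ in place of $\sqrt L$. The $o(1)$ terms are uniform in $u_1,u_2$ and $L$.*

The hash takes a normal sign projection of a feature vector. The main features are very sparse projections of the input. The others are denser projections wrapped around small circles. A circle of radius $\rho$ records displacements much smaller than $\rho$ faithfully. Yet it can affect the sign only with probability about $\rho$, so its projection rarely has to be evaluated.

Wrapping a coordinate around a small circle is Nash's device [12]. It also underlies random Fourier features [17], the binary codes of Raginsky and Lazebnik [16], and the embeddings of Bartal, Recht and Schulman [3]. What we add is the schedule of radii and densities, and the evaluation on demand.

### 4.3 The Optimal Trade-off

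The next lemma records a separate obstruction, caused by a single large entry. It is proved in Appendix B.

**LEMMA 3.** *A hash satisfying (3) on $\mathcal U_p$ with $\epsilon=0$ has cost at least $(\lambda/\pi)D^{1/2+1/p}$.*

**THEOREM 4.** *Fix $2<p\le\infty$ and $B\ge\sqrt2$, and let $D\to\infty$.*

*(a) For $1\le m\le D/\Lambda^{80}$, the least additive error on $\mathcal U_\infty$ at cost $m$ lies between $\Lambda^{-40}m^{-1/2}$ and $O(m^{-1/2})$.*

*(b) Fix an integer $L\ge1$ and $C\in(\sqrt L,\sqrt{L+1})$. The least cost of distortion $C$ on $\mathcal U_p$ is $D^{\chi(L,p)}$, up to factors $\Lambda^{O(1)}$.*

*(c) Fix an integer $L\ge1$ and $C\in(L,L+1)$. The least non-adaptive cost of distortion $C$ on $\mathcal U_\infty$ is $D^{\chi(L,\infty)}$, up to factors $\Lambda^{O(1)}$.*

*(d) For every sufficiently large constant $c$, the least distortion on $\mathcal U_\infty$ at cost $\sqrt D\Lambda^c$ is $(1+o(1))\sqrt{\log_2\log D}$. For non-adaptive hashes it is $(1+o(1))\log_2\log D$.*

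**Table 1: The exponent of $D$ in the optimal cost.**

| Adaptive distortion | $(1,\sqrt2)$ | $(\sqrt2,\sqrt3)$ | $(\sqrt3,2)$ | $(2,\sqrt5)$ |
|---|---|---|---|---|
| $p=\infty$ | $1$ | $2/3$ | $4/7$ | $8/15$ |
| $p=8$ | $1$ | $2/3$ | $5/8$ | $5/8$ |
| $p=4$ | $1$ | $3/4$ | $3/4$ | $3/4$ |

## 5. HEAVY TAILS

For $2<p\le6$, the trade-off has only one step. Under the fourth-moment assumption, a fixed distortion below $\sqrt2$ requires reading $D/\Lambda^{O(1)}$ coordinates. For any fixed distortion above $\sqrt2$, Lemmas 2 and 3 give the optimal cost $D^{3/4}$ up to logarithmic factors. With bounded relative error, the possible saving is then about $D^{1/4}$.

Term weighting is recommended in [10] as a way to lighten the tails. Theorem 4 measures its benefit for this problem. With a bounded $p$th moment, $p<\infty$, and a large enough constant distortion, the best saving is $D^{1/2-1/p}$ up to logarithmic factors. The exponent approaches $1/2$ only as $p\to\infty$.

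## 6. CONCLUSION

For normalized data with bounded entries, no hash that reads $\sqrt D$ coordinates per bit improves the worst-case additive rate $D^{-1/4}$ by more than logarithmic factors. For relative error, nonlinearity lowers the distortion at nearly the same cost from a power of $D$ to order $\log\log D$, and adaptivity lowers it to order $\sqrt{\log\log D}$.

The results are asymptotic, and our logarithmic factors are large. The lower bounds concern reads per bit. They do not bound the total time of methods, such as fast transforms, that share work among many bits. We have not determined the cost exactly at the steps, or the non-adaptive trade-off for finite $p$.

# APPENDIX

## A. PROOFS

### A.1 The Lower Bound

**LEMMA 1 (restated).** *Under (5), a hash of cost at most $m$ satisfying (3) on $\mathcal U_\infty$ has $C\ge(1-O(1/\Lambda))\sqrt{L+1}$. If it is non-adaptive, $C\ge(1-O(1/\Lambda))(L+1)$.*

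Steps 1 and 2 below compare noise sensitivity with a gradient, in the manner of [8, 9, 18]. Step 3 is a localized Gaussian version of the O'Donnell–Servedio inequality for decision trees [14]. We prove all the estimates that we use.

PROOF OF LEMMA 1. We may assume $C\le2\Lambda$. Put
$$c_0=\sqrt{2/\pi},\qquad\mu=c_0\lambda,\qquad K=m/\lambda,\qquad d=\lfloor D/2\rfloor.$$
Condition (5) gives $K\le D$, so $\lambda\ge1/D$.

**The hard inputs.** For $x\in\mathbb R^d$, let
$$u(x)=\sqrt2\,(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d),$$
with an extra coordinate equal to $1$ if $D$ is odd. Then $u(x)\in\mathcal U_\infty$. An angle is at least the chord and at most the length of any joining path on the sphere. Since $|2\sin(t/2)-t|\le|t|^3/24$,
$$\sqrt{2/D}\,\Big(\|y\|-\tfrac1{24}\|(y_j^3)_j\|\Big)\le\theta\big(u(x),u(x+y)\big)\le\|y\|/\sqrt d.\tag{7}$$

Let $H(x)=h(u(x))$. This is a random periodic function, and
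$$\mathrm E|H(x)-H(x')|=c_0^2\,\Delta(u(x),u(x')).$$
Let $X$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$ and let $Z\sim N(0,I_d)$, with $h,X,Z$ independent.

We use one truncation bound repeatedly. If $|F|\le2$ and $\Pr(|W|>t)\le2e^{-t^2/2}$ for all $t>0$, then splitting at $|W|=\Lambda$ gives, for large $D$,
$$\mathrm E\,|F||W|^q\le\Lambda^q\,\mathrm E|F|+D^{-10},\qquad q=1,3.\tag{8}$$

**One scale.** Fix $\tau$ with $\Lambda^{40}\max\{1/D,(\epsilon/\lambda)^2\}\le\tau\le1$, and put $\sigma=\sqrt\tau/\Lambda^3$. Then $\epsilon\le\lambda\sigma\Lambda^{-17}$ and $\lambda\sigma\ge D^{-3/2}$. Define
$$H_\sigma(x)=\mathrm E_ZH(x+\sigma Z),\qquad G(x)=\nabla H_\sigma(x)=\sigma^{-1}\mathrm E_Z[H(x+\sigma Z)Z].$$
Always $\|G(x)\|\le1/\sigma$. We abbreviate $G(X)$ to $G$, and set $F=H(X+\sigma Z)-H(X)$. By (3) and (7),
$$\mathrm E|H_\sigma(X)-H(X)|\le\mathrm E|F|\le c_0^2(C\lambda\sigma+\epsilon)\le2\Lambda\lambda\sigma.\tag{9}$$

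**Step 1: the gradient is short.** We claim that
$$\mathrm E\|G\|\le\big(C+O(\Lambda^{-2})\big)\mu\le3\Lambda\mu.\tag{10}$$
Let $Z'=Z\cos\alpha+Z''\sin\alpha$, where $Z''$ is an independent copy of $Z$ and $\kappa=\tan(\alpha/2)=\Lambda^{-3}$. By (3) and (7),
$$\mathrm E|H(X+\sigma Z)-H(X+\sigma Z')|\le c_0^2(2C\lambda\sigma\kappa+\epsilon).\tag{11}$$

Let $w=G/\|G\|$, or a fixed unit vector if $G=0$, and put $W=w^TZ$. Given $h,X,Z$, the mean of $\mathrm{sign}(w^T(Z-Z'))$ is $2\Phi(\kappa W)-1$, where $\Phi$ is the standard normal distribution function. Write $2\Phi(t)-1=c_0t+R(t)$, so that $R$ is odd and $|R(t)|\le|t|^3$. Since $Z$ and $Z'$ are exchangeable, the left side of (11) is at least
$$\begin{aligned}
&\mathrm E\big[(H(X+\sigma Z)-H(X+\sigma Z'))\,\mathrm{sign}(w^T(Z-Z'))\big]\\
&\qquad=2\,\mathrm E\big[H(X+\sigma Z)(2\Phi(\kappa W)-1)\big]\\
&\qquad=2c_0\kappa\sigma\,\mathrm E\|G\|+2\,\mathrm E[F\,R(\kappa W)].
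\end{aligned}$$
In the last term we subtracted $H(X)$, which is allowed because $R(\kappa W)$ has mean zero given $h,X$. By (8) and (9), that term is $O(\kappa^3\Lambda^4\lambda\sigma)$. Dividing by $2c_0\kappa\sigma$ proves (10).

**Step 2: the largest entries do not suffice.** Let $T$ contain each index independently with probability $\tau$. Write $v_T$ for $v$ with the entries outside $T$ set to zero, and let $y=Z_T/\Lambda$.

The variable $\|Z_T\|^2$ has mean $\tau d$ and variance at most $3\tau d$, so $\mathrm E\|Z_T\|\ge\sqrt{\tau d}-\sqrt3$. Also $\mathrm E\sum_{j\in T}Z_j^6=15\tau d$. Thus (3) and (7) give
$$\mathrm E|H(X+y)-H(X)|\ge\big(1-O(\Lambda^{-2})\big)c_0^2\lambda\sqrt\tau/\Lambda.$$
For each $t$, the point $X+ty$ is uniform and independent of $(h,y)$. Integrating the gradient along the segment and using (9) at both ends,
$$\mathrm E|H(X+y)-H(X)|\le4\Lambda\lambda\sigma+\mathrm E|G^Ty|=4\lambda\sqrt\tau/\Lambda^2+c_0\,\mathrm E\|G_T\|/\Lambda.$$
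Therefore $\mathrm E\|G_T\|\ge(1-O(1/\Lambda))\mu\sqrt\tau$.

Let $G^{\rm top}$ keep the $n_1=\lfloor\Lambda^{-4}/\tau\rfloor$ entries of $G$ that are largest in absolute value, with ties broken by index. The set $T$ meets these entries with probability at most $\Lambda^{-4}$. By Cauchy–Schwarz,
$$\mathrm E_T\|G^{\rm top}_T\|\le\Lambda^{-2}\sqrt\tau\,\|G\|,\qquad\mathrm E_T\|(G-G^{\rm top})_T\|\le\sqrt\tau\,\|G-G^{\rm top}\|.$$
Together with (10), this yields
$$\mathrm E\|G-G^{\rm top}\|\ge(1-O(1/\Lambda))\mu.\tag{12}$$

**Step 3: the smallest entries are negligible.** Put $\ell=\lceil\Lambda^2K/\sigma\rceil$. Fix the seed and $X$, and run the hash on $u(X+\sigma Z)$. Say that index $j$ is *opened* when one of its two coordinates is first read, and reveal $Z_j$ at that moment. Let $I'$ consist of the first $\ell$ indices opened, or all of them if there are fewer. Let $I''$ consist of those opened later.

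Given the history, the unopened $Z_j$ remain independent standard normals. The complete history determines $F$. Consequently,
$$G=\sigma^{-1}\mathrm E_Z[FZ]=G'+G'',\qquad G'=\sigma^{-1}\mathrm E_Z[FZ_{I'}],\qquad G''=\sigma^{-1}\mathrm E_Z[FZ_{I''}].$$
Each index is chosen before its $Z_j$ is revealed. Hence, for fixed $v\in\mathbb R^d$ and $t\in\mathbb R$, and for $I=I'$ or $I''$,
$$\mathrm E_Z\exp\big(t\,v^TZ_I-t^2\|v_I\|^2/2\big)=1.$$
So the tail hypothesis of (8) holds for $v^TZ_{I'}/\sqrt\ell$ when $\|v\|_\infty\le1$, and for $v^TZ_{I''}$ when $\|v\|\le1$. Here $v$ may depend on the seed and on $X$.

Taking $v=\mathrm{sign}(G')$ and using (9),
$$\mathrm E\|G'\|_1\le\sigma^{-1}\sqrt\ell\,(2\Lambda^2\lambda\sigma+D^{-10})\le3\Lambda^2\lambda\sqrt\ell.$$
Markov's inequality gives $\Pr(I''\ne\emptyset)\le m/\ell$. Taking $v$ to be a unit vector along $G''$, and applying (8) to $F\mathbf 1\{I''\neq\emptyset\}$,
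$$\mathrm E\|G''\|\le\sigma^{-1}(2\Lambda m/\ell+D^{-10})\le3\lambda/\Lambda.$$

Let $n_2=\lceil\Lambda^6\ell\rceil$, so that $n_1\le n_2\le\Lambda^{12}K/\sqrt\tau$. Let $G^{\rm tail}$ be $G$ with its $n_2$ largest entries deleted; it is zero if $n_2\ge d$. Deleting instead the positions of the $n_2$ largest entries of $G'$ leaves a vector at least as long. Hence
$$\mathrm E\|G^{\rm tail}\|\le\mathrm E\|G''\|+\mathrm E\|G'\|_1/\sqrt{n_2}\le6\lambda/\Lambda.\tag{13}$$

**Step 4: a test field.** Put $G^{\rm mid}=G-G^{\rm top}-G^{\rm tail}$. Define $\varphi=G^{\rm mid}/\|G^{\rm mid}\|$ if $\|G^{\rm mid}\|>\Lambda^{-2}\|G\|$, and $\varphi=0$ otherwise. This is a function of the seed and of $X$. By (10), (12) and (13),
$$\mathrm E\,G^T\varphi\ge(1-O(1/\Lambda))\mu.\tag{14}$$
The vector $G^{\rm mid}$ has at most $n_2$ nonzero entries, each of absolute value at most $\|G\|/\sqrt{n_1+1}$. Thus, pointwise,
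$$\|\varphi\|\le1,\qquad\|\varphi\|_\infty\le\Lambda^4\sqrt\tau,\qquad\|\varphi\|_1^2\le\Lambda^{12}K/\sqrt\tau.\tag{15}$$

For a non-adaptive hash, $G$ is supported on the set $S$ of opened indices, which depends only on the seed. So $\varphi=0$ if $|S|\le n_1$. In this case we also reset $\varphi$ to zero when $|S|>\ell$. This loses at most $\sigma^{-1}m/\ell\le\lambda/\Lambda^2$ in (14). Now $\varphi$ vanishes identically unless
$$\Lambda^{-4}/\tau<|S|\le\Lambda^{12}K/\sqrt\tau.\tag{16}$$

**Step 5: combining the scales.** Let $\tau_0=1$ and $1/\tau_{i+1}=\Lambda^{40}K/\sqrt{\tau_i}$, so that
$$1/\tau_i=(\Lambda^{40}K)^{2-2^{1-i}}.$$
By (5), all of $\tau_0>\dots>\tau_L$ are admissible. Let $\sigma_i,G_i,\varphi_i$ be the corresponding objects, and put
$$\tilde\varphi_i(x)=\mathrm E_Z\,\varphi_i\Big(x-\sqrt{\sigma_i^2-\sigma_L^2}\,Z\Big).$$
Since $G_i(x)=\mathrm E_ZG_L(x+\sqrt{\sigma_i^2-\sigma_L^2}\,Z)$ and $X$ is uniform, $\mathrm E\,G_L^T\tilde\varphi_i=\mathrm E\,G_i^T\varphi_i$. With $\psi=\sum_{i=0}^L\tilde\varphi_i$, (14) and (10) give
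$$(L+1)(1-O(1/\Lambda))\mu\le\mathrm E\,G_L^T\psi\le\big(C+O(\Lambda^{-2})\big)\mu\,\sup\|\psi\|.\tag{17}$$

By convexity, $\tilde\varphi_i$ still satisfies (15). For $i<j$, therefore,
$$|\tilde\varphi_i^T\tilde\varphi_j|\le\big(\Lambda^{12}K/\sqrt{\tau_i}\big)^{1/2}\Lambda^4\sqrt{\tau_{i+1}}=\Lambda^{-10}.$$
It follows that $\|\psi\|^2\le(L+1)(1+\Lambda^{-9})$, and (17) proves the adaptive bound.

For a non-adaptive hash, the ranges (16) at different scales are disjoint. For each seed at most one $\tilde\varphi_i$ is nonzero, so $\|\psi\|\le1$. Now (17) proves the second bound. □

### A.2 The Construction

**LEMMA 2 (restated).** *For $1\le L\le\Lambda$, some hash on $\mathcal U_p$ of cost at most $\Lambda^cD^{\chi(L,p)}$ satisfies (6). For $p=\infty$, some non-adaptive hash does so with $L$ in place of $\sqrt L$.*

PROOF OF LEMMA 2. Constants here may depend on $p$ and $B$, but not on $L$. Take distinct $u_1,u_2\in\mathcal U_p$, and let $\delta=|u_1-u_2|_2=2\sin(\theta/2)$. The construction will not depend on this pair.

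**Bands.** For $p<\infty$, we first split each entry by magnitude. Choose $c_1$ with $c_1(p/2-1)\ge6$, and draw $U$ uniformly from $[0,1]$. Put
$$\alpha_b=\Lambda^{c_1+b},\qquad A_b=\alpha_b\Lambda^U,\qquad b=0,\dots,b_*,$$
where $b_*$ is the first index with $\alpha_{b_*}\ge BD^{1/p}$. There are at most $\Lambda$ bands, and $1\le\alpha_b\le\Lambda BD^{1/p}$.

Let $\mathrm{clip}_A$ truncate a number to $[-A,A]$. Set $f_0=\mathrm{clip}_{A_0}$ and $f_b=\mathrm{clip}_{A_b}-\mathrm{clip}_{A_{b-1}}$, acting coordinatewise. These functions are nondecreasing, and $\sum_bf_b(u)=u$ on $\mathcal U_p$.

Write $z_b=f_b(u_1)-f_b(u_2)$. For $u\in\mathcal U_p$, the entries exceeding $A$ in absolute value contribute at most $B^pA^{2-p}$ to $|u|_2^2$. Hence $|z_b|_\infty\le a_b$ and $|z_b|_2\le t_{b,1}$, where
$$a_b=2\Lambda\alpha_b,\qquad t_{0,1}=2,\qquad t_{b,1}=2B^{p/2}\alpha_{b-1}^{1-p/2}\le\Lambda^{-5}\quad(b\ge1).$$
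Also put $\gamma=B^p\alpha_0^{2-p}=o(1)$.

For $p=\infty$, use one band, with $f_0(t)=t$, $a_0=2B$, $t_{0,1}=2$ and $\gamma=0$.

In both cases,
$$\sum_b|z_b|_2^2\le\delta^2,\qquad\mathrm E\sum_b|z_b|_2^2\ge(1-o(1))\delta^2.\tag{18}$$
The first bound holds because, in each coordinate, the $z_b$ have a common sign and add up to $u_1-u_2$.

The second needs proof only for $p<\infty$. Consider a coordinate with values $x,y$, where $|x|\ge|y|$, and let $\eta=1/\log\Lambda$. Some $A_b$ falls in $(\eta|x|,|x|)$ with probability at most $\log(1/\eta)/\log\Lambda=o(1)$. If none does, a single $f_b$ has slope one on $\{t:\eta|x|<|t|<|x|\}$. The segment from $y$ to $x$ either avoids $(-\eta|x|,\eta|x|)$ or has length at least $(1-\eta)|x|$. Either way, $|f_b(x)-f_b(y)|\ge(1-3\eta)|x-y|$. This proves (18).

**Sizes.** Let $M=\Lambda^{c_2}D^{\chi(L,p)}$, with $c_2$ large enough that $M\ge a_b\sqrt D$ for every $b$. In band $b$, for $i=1,2,\dots$, put
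$$\ell_{b,i}=\min\{D,\ M/t_{b,i}\}.$$
If $\ell_{b,i}=D$, set $t_{b,i+1}=0$ and stop. Otherwise continue with $t_{b,i+1}=a_b/\sqrt{\ell_{b,i}}$.

We claim that, for large $c_2$, the process stops by step $L$. Put $\omega=2^{1-L}$. If step $L$ is reached, then $t_{b,L}=(a_b^2/M)^{1-\omega}t_{b,1}^\omega$. The process stops there provided that
$$M\ge\big(D\,a_b^{2-2\omega}\,t_{b,1}^\omega\big)^{1/(2-\omega)}.\tag{19}$$
For $p=\infty$, the right side is $O(D^{1/(2-\omega)})$. For $p<\infty$, it is at most
$$\Lambda^{O(1)}\big(D\,\alpha_b^{\,2-\omega-p\omega/2}\big)^{1/(2-\omega)}.$$
If the exponent of $\alpha_b$ is nonpositive, this is at most $\Lambda^{O(1)}D^{1/(2-\omega)}$. Otherwise, $\alpha_b\le\Lambda BD^{1/p}$ bounds it by $\Lambda^{O(1)}D^{1/2+1/p}$. So (19) holds for large $c_2$.

Whenever the process continues, $t_{b,i}>M/D\ge a_b^2/M$, and so $t_{b,i+1}<t_{b,i}$. Moreover, $t_{0,2}\le a_0\sqrt{2/M}\le\Lambda^{-5}$. Thus every $t_{b,i}$ other than $t_{0,1}$ is at most $\Lambda^{-5}$.

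**The hash.** Call each pair $\nu=(b,i)$ for which $\ell_{b,i}$ was defined a *block*. There are at most $L$ blocks per band, and at most $\Lambda^2$ in all. Give each block its own $k=\lceil\Lambda^5\rceil$ independent projections $Y_{\nu,1},\dots,Y_{\nu,k}$ of size $\ell_\nu$.

The *base block* $\nu_0=(0,1)$ produces
$$V(u)=k^{-1/2}\big(Y_{\nu_0,j}(f_0(u))\big)_{j\le k}.$$
Every other block has a radius $\rho_\nu=\Lambda t_\nu\le\Lambda^{-4}$ and produces
$$S_\nu(u)=\frac{\rho_\nu}{\sqrt k}\left(\cos\frac{Y_{\nu,j}(f_b(u))}{\rho_\nu},\ \sin\frac{Y_{\nu,j}(f_b(u))}{\rho_\nu}\right)_{j\le k}.$$
Note that $\|S_\nu(u)\|=\rho_\nu$. With an independent standard normal vector $g$, define
$$\Psi(u)=\big(1/\Lambda,\ V(u),\ (S_\nu(u))_{\nu\ne\nu_0}\big),\qquad h(u)=\mathrm{sign}\big(g^T\Psi(u)\big).$$

**Cost.** Compute the contributions of the constant and of $V$ to $g^T\Psi(u)$. Then add the other blocks in order of decreasing radius. Before block $\nu$, stop if the absolute value of the partial sum exceeds
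$$R_\nu=\sum_{\nu'\text{ not yet added}}\rho_{\nu'}\|g_{\nu'}\|,$$
where $g_{\nu'}$ is the part of $g$ belonging to block $\nu'$. In that case the sign is already determined.

Condition on everything except the first entry of $g$. The partial sum then has density at most $\Lambda/\sqrt{2\pi}$, so block $\nu$ is evaluated with probability at most $\Lambda R_\nu$. We have $\mathrm ER_\nu\le\Lambda^2\rho_\nu\sqrt{2k}$. The number of nonzeros in the block is independent of $g$ and has mean $k\ell_\nu$. Since $\rho_\nu\ell_\nu\le\Lambda M$, the cost is at most
$$kM+\Lambda^6k\sqrt{2k}\,M\le\Lambda^{14}M.$$

**Distances between features.** Write $\Psi_i=\Psi(u_i)$ and $N=\|\Psi_1-\Psi_2\|$. Let $N_\nu$ be the length of the part of $\Psi_1-\Psi_2$ in block $\nu$. To get uniform estimates, it suffices to treat an arbitrary sequence of choices of $(u_1,u_2,L)$ as $D\to\infty$. We write $o_P(1)$ for convergence to zero in probability along that sequence.

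Condition on $U$. Then $N_\nu^2$ is an average of $k$ independent copies of a variable $W$. With $Y=Y_{\nu,1}(z_b)$, we have $W=Y^2$ in the base block. In the other blocks,
$$Y^2-\frac{Y^4}{12\rho_\nu^2}\le W=2\rho_\nu^2\big(1-\cos(Y/\rho_\nu)\big)\le Y^2.$$
By (18), it follows that
$$\mathrm EN^2\le L\delta^2.\tag{20}$$

In each band, select a block with $t_{b,i+1}\le|z_b|_2\le t_{b,i}$. For this block, (4) gives $\mathrm E[Y^4\mid U]\le4|z_b|_2^4$. The conditional mean of $N_\nu^2$ is then within $\Lambda^{-2}|z_b|_2^2$ of $|z_b|_2^2$, and its conditional standard deviation is at most $2|z_b|_2^2/\sqrt k$. Thus
$$\mathrm E\Big[\big|N_\nu^2-|z_b|_2^2\big|\ \Big|\ U\Big]\le3\Lambda^{-2}|z_b|_2^2.\tag{21}$$
Summing over the selected blocks and using (18), we get $\mathrm E(\delta^2-N^2)_+=o(\delta^2)$.

In the other direction, (4) shows that $N_{\nu_0}^2$ has conditional mean at most $\delta^2$ and conditional variance $O(1/k)$. The other blocks add at most $4\sum\rho_\nu^2=o(1)$ to $N^2$. Therefore
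$$(1-o_P(1))\,\delta\le N\le\delta+o_P(1).\tag{22}$$

**Norms of features.** We have $\|\Psi(u)\|^2=\Lambda^{-2}+\sum\rho_\nu^2+\|V(u)\|^2$. Given $U$, the last term has mean $|f_0(u)|_2^2\in[1-\gamma,1]$, and variance at most $4/k$ by (4). Let $\mathcal E$ be the event that both $\|\Psi_i\|^2$ are within $\gamma+2/\Lambda$ of $1$. Chebyshev's inequality gives
$$\Pr(\mathcal E^c)\le8\Lambda^{-3}.\tag{23}$$

Next, with $x=f_0(u_1)+f_0(u_2)$,
$$\|\Psi_1\|^2-\|\Psi_2\|^2=\frac1k\sum_jY_{\nu_0,j}(x)\,Y_{\nu_0,j}(z_0).$$
By (4), its conditional variance is at most $13\delta^2/k$. Its conditional mean is $|f_0(u_1)|_2^2-|f_0(u_2)|_2^2$, which is zero for $p=\infty$.

For $p<\infty$, put $q(t)=(t^2-A_0^2)_+$. Because $|u_1|_2=|u_2|_2$, the mean equals $D^{-1}\sum_j(q(u_{2,j})-q(u_{1,j}))$. With $w_j=\max\{|u_{1,j}|,|u_{2,j}|\}$, the $j$th summand is at most $2|u_{1,j}-u_{2,j}|\,w_j\mathbf 1\{w_j>A_0\}$ in absolute value. Cauchy–Schwarz bounds the absolute value of the mean by $2\delta\sqrt{2\gamma}$. Using (23), we conclude that
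$$\big|\|\Psi_1\|-\|\Psi_2\|\big|=o_P(1)\,\delta.\tag{24}$$

**Angles.** Let $\vartheta$ be the angle between $\Psi_1$ and $\Psi_2$. By (1), $\Delta(u_1,u_2)=\mathrm E\vartheta$. We use the identity
$$N^2=(\|\Psi_1\|-\|\Psi_2\|)^2+4\|\Psi_1\|\|\Psi_2\|\sin^2(\vartheta/2).\tag{25}$$
By (22)–(24), $\sin(\vartheta/2)\ge(1-o_P(1))\sin(\theta/2)$. The function $\arcsin(t)/t$ extends to a positive continuous function on $[0,1]$, so $\vartheta\ge(1-o_P(1))\theta$. This gives the lower bound in (6).

For the upper bound, pass to a subsequence on which $\delta$ converges. If the limit is positive, then (22), (23) and (25) give $\vartheta\le\theta+o_P(1)$. Since $\vartheta\le\pi$, we obtain $\mathrm E\vartheta\le(1+o(1))\theta$.

If $\delta\to0$, then $N=o_P(1)$. So $\vartheta\le(1+o(1))N$ on an event $\mathcal F\subseteq\mathcal E$ of probability $1-o(1)$. Identity (25) also gives $\vartheta\le2N$ on $\mathcal E$. It gives $\vartheta\le2\Lambda N$ always, because $\|\Psi_i\|\ge1/\Lambda$. By Cauchy–Schwarz, (20) and (23),
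$$\mathrm E\vartheta\le\sqrt L\,\delta\Big(1+o(1)+2\sqrt{\Pr(\mathcal F^c)}+2\Lambda\sqrt{8\Lambda^{-3}}\Big)=(1+o(1))\sqrt L\,\delta.$$
Since $\delta\le\theta$, this proves (6).

**The non-adaptive hash.** Let $p=\infty$, and let the seed choose a single block. With probability $\rho_\nu$, output $\mathrm{sign}(g_\nu^TS_\nu(u))$. With the remaining probability, which is $1-o(1)$, output a normal sign projection of $(1/\Lambda,V(u))$. The cost is at most $kM+\sum\rho_\nu k\ell_\nu\le(1+\Lambda^2)kM$. Writing $\vartheta_\nu$ for the corresponding angles,
$$\Delta(u_1,u_2)=(1-o(1))\,\mathrm E\vartheta_{\nu_0}+\sum_{\nu\ne\nu_0}\rho_\nu\,\mathrm E\vartheta_\nu.$$

The upper-bound argument above, applied to $(1/\Lambda,V)$ alone, gives $\mathrm E\vartheta_{\nu_0}\le(1+o(1))\theta$. For the other blocks, $\rho_\nu\vartheta_\nu$ is a geodesic distance on the sphere of radius $\rho_\nu$. It is at least the chord, and at most the length of the image under $S_\nu$ of the segment from $u_1$ to $u_2$:
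$$N_\nu\le\rho_\nu\vartheta_\nu\le\Big(\frac1k\sum_jY_{\nu,j}(u_1-u_2)^2\Big)^{1/2}.$$
The right side has mean at most $\delta$. Hence $\Delta\le(1+o(1))L\theta$.

For the lower bound, consider the block selected in (21). If it is the base block, the lower-bound argument above applies to $(1/\Lambda,V)$ and gives $\mathrm E\vartheta_{\nu_0}\ge(1-o(1))\theta$. Otherwise $\delta\le\Lambda^{-5}$, so $\theta=(1+o(1))\delta$. Then (21) gives $\rho_\nu\mathrm E\vartheta_\nu\ge\mathrm EN_\nu\ge(1-o(1))\theta$. □

### A.3 The Trade-off

PROOF OF THEOREM 4. (a) The upper bound was shown in Section 2.2. If the additive error were at most $\epsilon=\Lambda^{-40}m^{-1/2}$, then (5) would hold with $L=\lambda=1$. Lemma 1 would give $1\ge(1-o(1))\sqrt2$, which is false for large $D$.

(b), (c) Lemma 2 gives the upper bounds. Conversely, $C$ lies below the threshold in Lemma 1 by a fixed amount. So (5), with $\epsilon=0$ and $\lambda\ge1/2$, must fail. This forces a cost of at least $D^{\chi(L,\infty)}/\Lambda^{O(1)}$, already on $\mathcal U_\infty\subseteq\mathcal U_p$. Lemma 3 supplies the term $1/p$ in (b).

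(d) In Lemma 2, take $L=\lceil\log_2\Lambda\rceil$. Then $D^{\chi(L,\infty)}=O(\sqrt D)$, which gives both upper bounds.

For the lower bounds, let $m=\sqrt D\Lambda^c$ and $\lambda\ge1/2$. The left side of (5) is at most $D^{1-2^{-L}}\Lambda^{2c+82}$. So (5) holds whenever
$$2^L\le\frac{\Lambda}{(2c+122)\log\Lambda}.$$
This allows $L=(1-o(1))\log_2\Lambda$, and Lemma 1 completes the proof. □

## B. A SINGLE LARGE ENTRY

**LEMMA 3 (restated).** *A hash satisfying (3) on $\mathcal U_p$ with $\epsilon=0$ has cost $m\ge(\lambda/\pi)D^{1/2+1/p}$.*

PROOF OF LEMMA 3. Let $t=D^{1/p}$ and $w=\sqrt{(D-t^2)/(D-1)}\le1$. Let $u^{j,\pm}$ have the entry $\pm t$ in position $j$ and $w$ elsewhere. Then $|u^{j,\pm}|_2=1$ and $|u^{j,\pm}|_p\le2^{1/p}\le B$. The angle between $u^{j,+}$ and $u^{j,-}$ is at least $2t/\sqrt D$.

Fix the seed, and answer every read with $w$. Let $Q\le D$ be the number of distinct coordinates read. The outputs on $u^{j,+}$ and $u^{j,-}$ can differ only if $j$ is one of these $Q$ coordinates.

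On input $u^{j,+}$, the hash makes at least $i$ reads if $j$ is the $i$th of these coordinates, and at least $Q$ reads if $j$ is not among them. The average over $j$ is at least $Q/2$, so $\mathrm EQ\le2m$. Averaging (3) over $j$,
$$\frac{2\lambda t}{\sqrt D}\le\frac1D\sum_j\Delta(u^{j,+},u^{j,-})\le\frac{\pi\,\mathrm EQ}D\le\frac{2\pi m}D.$$
Rearranging gives the claim. □
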